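# Learning symmetric stochastic games against an arbitrary opponent: regret $T^{1/3}$ without resets, bounded regret with resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a learner must lose in an unknown symmetric zero-sum game against an opponent who knows the game. The learner sees the opponent's actions and its own noisy rewards. Known worst-case regret bounds for general games are of order $\sqrt T$ or more, and so are those designed for symmetric games. For tabular symmetric stochastic games with average-reward objective and finite diameter, we give a polynomial-time algorithm with expected regret $\tilde O(T^{1/3})$, with no dependence on gaps. We prove that the exponent $1/3$ is optimal among bounds that are polynomial in the size of the game, even when the learner knows that the game is one of two candidates. If the game is reset between episodes, then every finite class $\mathcal M$ of symmetric games can be learned with expected regret at most $2\ln|\mathcal M|$, for any number of episodes. This bound requires no further structure and is optimal within a factor of $3$.

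## 1 Introduction

Many games on which learning agents are tested treat the two players alike. Either the rules are the same for both, or the sides are drawn by lot, as in chess and Go. The standard model for such games is the two-player zero-sum stochastic game [18].

In decentralized learning, the agent controls one player and does not know the rewards or the transitions. The other player is arbitrary and may know everything. The regret compares the agent's rewards with the value of the game. In the worst case it is at least of order $\sqrt T$, because a game with an idle opponent is a Markov decision process [12].

This lower bound does not apply to symmetric games. There the value is zero, the regret is the learner's total loss, and the opponent's only advantage is its knowledge of the game. We ask how much this knowledge is worth.

To our knowledge, the question is open. The algorithms designed for symmetric games guarantee $\sqrt T$ [1, 8]. Polylogarithmic bounds for matrix games have constants that depend on the instance [14, 21]. Bounded regret has been proved for a few particular families of games [6].

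### 1.1 Our contribution

We answer the question in two settings.

1. **Upper bound without resets.** Consider a symmetric stochastic game with $S$ states, $A$ actions per player and diameter at most $D$. Our algorithm, Symmetric Model Descent, has expected regret $\tilde O(DSA^{4/3}T^{1/3}+D^3S^2A^2)$ against every opponent.

2. **Lower bound without resets.** Every learner suffers expected regret $\Omega((T/\log^2T)^{1/3})$ on one of two symmetric games with diameter at most $2$ and $O(\log T)$ states and actions. With four states, the regret is already $\Omega(T^{1/5})$.

3. **Bounded regret with resets.** For any finite class $\mathcal M$ of symmetric episodic games, a second algorithm, Loss-Weighted Bayes, has expected regret at most $2\ln|\mathcal M|$. The bound does not depend on the states, the actions, the episode length or any measure of exploration difficulty. It applies to any finite class of zero-sum games once the sides are drawn by a fair coin.

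Both algorithms use the fact that all candidate models have the same value. The learner therefore need not search for an optimistic model. It can move its model in the direction that explains its losses, and the model will still promise a draw.

**Outline.** Section 2 defines the two settings and Section 3 presents the algorithms. Section 4 states the theorems and derives them from a few lemmas. These are proved in Section 5 and in the Appendix. Section 6 lists what remains open.

### 1.2 Related work

**Average-reward games:** Under the diameter assumption used here, Wei, Hong and Lu [20] obtain regret $\tilde O(T^{2/3})$. Cravic, Gast and Gaujal [7] obtain this rate in expectation with a model-free method. The rate $\tilde O(\sqrt T)$ is known for Bayesian regret [11] and under irreducibility [20]. These results do not assume symmetry. As in [7, 20], we plan with an artificial horizon tuned to $T$, and we play a maximin action of the estimated Q-values so that the opponent's actual policy drops out of the analysis. Rarely visited transitions are treated as in R-max [5].

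**Symmetric games:** Feldman, Kalai and Tennenholtz [8] obtain $O(A\sqrt T)$ in symmetric matrix games without observing payoffs. Ablin and Cohen [1] extend this to episodic Markov games. The idea of running gradient descent over symmetric models is theirs. We also apply it to the transitions, and we confine it to shrinking confidence sets.

**Rates below $\sqrt T$:** For matrix games with bandit feedback [15], instance-dependent polylogarithmic regret is due to Maiti, Jamieson and Ratliff [14] in the $2\times2$ case and to Zhang [21] in general. Ito et al. [10] treat a pure-strategy benchmark. Freezing the statistics over doubling stages, while making small corrections in response to the opponent, appears in [14].

**General classes of games:** Regret bounds for general function classes, such as [2, 9, 13], grow at least as $\sqrt T$ and involve an eluder dimension or a decision-estimation coefficient. Conitzer and Sandholm [6] call a family of games *BL-WoLF-learnable* if its expected regret can be bounded uniformly in time, and they treat several families one by one. Theorem 3 shows that every finite symmetric family has this property. Our update is the Soft-Bayes rule [16] with a step size set by the payoff. Learning faster after losses is the principle of Bowling and Veloso [4].

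**Lower bound techniques:** Our construction uses the splitting of beliefs of Aumann and Maschler [3] and the iterated sawtooth function familiar from depth separations [19].

## 2 Preliminaries

### 2.1 Stochastic game model and notations

The state set $\mathcal S$ has size $S$, and both players have the same action set $\mathcal A$, of size $A$. At time $t$ the players see the state $s_t$ and simultaneously choose actions, $a_t$ for the learner and $b_t$ for the opponent. Write $z_t=(s_t,a_t,b_t)$. Given the past, the reward $R_t\in[-1,1]$ has mean $r(z_t)$ and the next state has law $P(\cdot|z_t)$. The learner observes $b_t$, $R_t$ and $s_{t+1}$.

**Notations:** A *model* $\theta$ assigns to each triple $z$ a vector $\theta(z)\in\Theta=[-1,1]\times\Delta_{\mathcal S}$, made of a mean reward and a transition law. The true model is $\theta^*(z)=(r(z),P(\cdot|z))$. Thus $\langle\theta^*(z),(1,V)\rangle=r(z)+PV(z)$ for $V\in\mathbb R^{\mathcal S}$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the projection on a closed convex set $K$, and $e_s$ for the indicator vector of $s$. The value of the matrix game $Q(s,\cdot,\cdot)$ is $\operatorname{val}Q(s)$.

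The *$h$-step values* of a model $\theta$ are defined by $W_0=0$ and
$$W_h(s)=\operatorname{val}\big[\langle\theta(\cdot),(1,W_{h-1})\rangle\big](s).$$

### 2.2 Average reward and game structure

A known involution $s\mapsto\bar s$ exchanges the positions of the two players. It may have fixed points. For $z=(s,a,b)$, let $\bar z=(\bar s,b,a)$. For $y=(y_0,(y_s)_s)\in\mathbb R\times\mathbb R^{\mathcal S}$, let $\bar y=(-y_0,(y_{\bar s})_s)$. The map $y\mapsto\bar y$ is a linear isometry. A model $\theta$ is *symmetric* if $\theta(\bar z)=\overline{\theta(z)}$ for all $z$.

**Assumption 1.** The model $\theta^*$ is symmetric.

**Assumption 2** (finite diameter [20]). A number $D\ge1$ is known with the following property. For all states $s\ne s'$ and every stationary policy of the opponent, the learner has a stationary policy that reaches $s'$ from $s$ in expected time at most $D$.

These assumptions control the values of all nearby symmetric models.

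**Lemma 1.** *Let $\theta'=(r',P')$ be a symmetric model with $\|P'(\cdot|z)-P(\cdot|z)\|_1\le1/D$ for all $z$. Its $h$-step values satisfy $|W_h(s)|\le2D$ for all $h$ and $s$.*

Taking $\theta'=\theta^*$ shows that the average-reward value is $0$ from every state.

### 2.3 Learning objective

Since the value is zero, the regret used in [7, 20] is
$$\operatorname{Reg}(T)=-\sum_{t=1}^TR_t .$$
The opponent may use any randomized history-dependent strategy, which may depend on $\theta^*$ and on the learner's algorithm. We bound the expected regret. The realized regret can fluctuate by $\sqrt T$ because of reward noise alone.

### 2.4 Games with resets

In the second setting, each episode is one play of a finite extensive-form game. The game need not be Markovian and may have imperfect information. The tree, the information sets and the payoff $u(\tau)\in[-1,1]$ of each terminal history $\tau$ are known. Unknown rewards are modelled as chance moves.

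The probabilities of the chance moves are given by an unknown element $M^*$ of a known countable class $\mathcal M$. Let $P_M(\tau)$ be the product of these probabilities along $\tau$ in the model $M$. Under mixed strategies $\mu$ and $\nu$, the history $\tau$ has probability
$$P_M(\tau)\,\mu(\tau)\,\nu(\tau),$$
where $\mu(\tau)$ and $\nu(\tau)$ are the probabilities of drawing a pure strategy consistent with $\tau$. Let $U_M(\mu,\nu)$ be the learner's expected payoff.

**Assumption 3.** The strategies of the two players can be identified so that $U_M(\mu,\nu)=-U_M(\nu,\mu)$ for all $M$, $\mu$ and $\nu$.

Any class of zero-sum games, with payoffs $G_M$ to the first side, satisfies this assumption if a fair coin assigns the sides. A strategy is then a pair $(\mu^1,\mu^2)$, and
$$U_M(\mu,\nu)=\tfrac12\big[G_M(\mu^1,\nu^2)-G_M(\nu^1,\mu^2)\big].\tag{1}$$

In episode $t$ the learner picks $\mu_t$. The opponent picks $\nu_t$ knowing $M^*$, the past and $\mu_t$. The whole history $\tau_t$ is shown at the end of the episode. In this setting $T$ counts episodes, and $\operatorname{Reg}(T)=-\sum_{t\le T}u(\tau_t)$.

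### 2.5 Background on online gradient descent

**Lemma 2** ([22]). *Let $K$ be closed and convex, $x_1\in K$, and $x_{k+1}=\Pi_K(x_k-\eta G_k)$ for arbitrary vectors $G_k$. For every $x\in K$,*
$$\sum_k\langle x_k-x,G_k\rangle\le\frac{\|x_1-x\|^2}{2\eta}+\frac\eta2\sum_k\|G_k\|^2 .$$

## 3 The algorithms

### 3.1 Symmetric Model Descent

Choose one *representative* in each set $\{z,\bar z\}$. The algorithm stores $\theta(z)$ for representatives only, and sets $\theta(\bar z)=\overline{\theta(z)}$. It keeps $\theta(z)$ in the convex set $\Theta_z$, equal to $\Theta$ if $z\neq\bar z$ and to $\{y\in\Theta:y=\bar y\}$ otherwise.

Time $t$ is a *visit* to the representative of $\{z_t,\bar z_t\}$. For a vector $y$, let $[y]_t=y$ if $z_t$ is a representative and $[y]_t=\bar y$ otherwise. Set
$$\iota=12\ln(2SA^2T^2),\quad n_0=\lceil4D^2S\iota\rceil,\quad \beta_n=\sqrt{\iota/n},\quad \eta_n=\frac{\beta_n}{3D\sqrt{SHn}} .$$
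A representative reaches a *checkpoint* when its number of visits becomes $n_02^j$ for some $j\ge0$. After its first checkpoint, it and its mirror image are called *known*.

> **Algorithm 1: Symmetric Model Descent**
>
> **Parameters:** $T$, $D$ and an integer $H\ge1$. Repeat the following *block* until time $T$.
>
> 1. **Plan.** Set $V_0=0$. For $h=1,\dots,H$, let $Q_h(z)=\langle\theta(z),(1,V_{h-1})\rangle$ if $z$ is known, and $Q_h(z)=2D+1$ otherwise. Let $V_h(s)$ be $\operatorname{val}Q_h(s)$ clipped to $[-2D,2D]$.
> 2. **Play.** For $h=H,H-1,\dots,1$, at the current time $t$, draw $a_t$ from a maximin strategy of $Q_h(s_t,\cdot,\cdot)$. Record the sample $Y_t=[(R_t,e_{s_{t+1}})]_t$ and the gradient $g_t=[(1,V_{h-1})]_t$. Leave this loop as soon as a checkpoint is reached.
> 3. **Descend.** For each representative $z$ that was known in step 1, let $G$ be the sum of $g_t$ over the visits to $z$ in this block. Set $\theta(z)\leftarrow\Pi_{K(z)}(\theta(z)-\eta(z)G)$.
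> 4. **Recenter.** If $z$ has just reached a checkpoint $n$, let $c$ be the projection on $\Theta_z$ of the average of its $n$ samples. Set $\theta(z)\leftarrow c$, $\ \eta(z)\leftarrow\eta_n$ and $K(z)\leftarrow\{y\in\Theta_z:\|y-c\|\le\beta_n\}$.

Step 3 lowers the estimated value of the triples that were played. By symmetry, it raises the value of their mirror images. The learner is thus pushed to imitate the opponent, as far as the data allow.

### 3.2 Loss-Weighted Bayes

For a distribution $\pi$ on $\mathcal M$, let $P_\pi=\sum_M\pi(M)P_M$ and $U_\pi=\sum_M\pi(M)U_M$. The function $U_\pi$ is bilinear and antisymmetric. By the minimax theorem, some $\mu$ satisfies $U_\pi(\mu,\nu)\ge0$ for all $\nu$.

> **Algorithm 2: Loss-Weighted Bayes**
>
> **Parameter:** a prior $\pi_1$ on $\mathcal M$ with full support. For $t=1,2,\dots$:
>
> 1. Play a strategy $\mu_t$ with $U_{\pi_t}(\mu_t,\nu)\ge0$ for all $\nu$, and observe $\tau_t$.
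> 2. With $\alpha_t=(1-u(\tau_t))/2$, set
> $$\pi_{t+1}(M)=(1-\alpha_t)\,\pi_t(M)+\alpha_t\,\pi_t(M)\frac{P_M(\tau_t)}{P_{\pi_t}(\tau_t)} .$$

In a win-or-lose game, the learner applies Bayes' rule after a loss and changes nothing after a win.

## 4 Theoretical guarantees

### 4.1 Main results: regret guarantees

The horizon $H$ trades off two costs. Every block loses $O(D)$ at its ends, which favors long blocks. The model is corrected only between blocks, which favors short ones.

**Theorem 1.** *Under Assumptions 1 and 2, for every opponent and initial state, Algorithm 1 satisfies*
$$\mathbb E[\operatorname{Reg}(T)]\le4D\frac TH+3DS^{3/2}A^2\iota^{3/2}\sqrt H+36D^3S^2A^2\iota .$$

The second term depends on $T$ only through logarithms. Balancing it with the first gives the following bound.

**Corollary 1.** *With $H=\lceil T^{2/3}/(SA^{4/3}\iota)\rceil$,*
$$\mathbb E[\operatorname{Reg}(T)]\le7DSA^{4/3}\iota\,T^{1/3}+39D^3S^2A^2\iota^{3/2}.$$

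**Theorem 2.** *Let $n\ge0$ be an integer, $L=2^n$ and $T\ge2^{14}L^6(n+1)^2$. There are two games satisfying Assumptions 1 and 2, with $S=4(n+1)$, $A=S+2$ and $D=2$, such that the following holds. For every learner, in one of the two games some opponent forces*
$$\mathbb E[\operatorname{Reg}(T)]\ge\frac1{700}\left(\frac{L^4\,T}{(n+1)^2}\right)^{1/5}-6 .$$

The choice $n=0$ gives $\Omega(T^{1/5})$ with four states. The largest admissible $n$ satisfies $n=O(\log T)$ and $L^6\ge2^{-22}T/(n+1)^2$, which gives the next result.

**Corollary 2.** *On symmetric games with $D=2$ and $S,A=O(\log T)$, the minimax expected regret is $\Omega((T/\log^2T)^{1/3})$. Hence no learner guarantees $\operatorname{poly}(S,A,D)\,T^{\kappa}$ for any $\kappa<1/3$.*

With resets, two candidate games cost at most $2\ln2$.

**Theorem 3.** *Under Assumption 3, for every opponent and every $T$, Algorithm 2 satisfies*
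$$\mathbb E[\operatorname{Reg}(T)]\le2\ln\frac1{\pi_1(M^*)} .$$
*For the uniform prior on a finite class, this bound is $2\ln|\mathcal M|$. Moreover, with probability at least $1-\delta$, simultaneously for all $T$,*
$$-\sum_{t\le T}U_{M^*}(\mu_t,\nu_t)\le2\ln\frac1{\delta\,\pi_1(M^*)} .$$

Suppose the sides are drawn by a coin and the opponent best-responds. By (1), $-U_{M^*}(\mu_t,\nu_t)$ is half the duality gap of $(\mu_t^1,\mu_t^2)$ in the true game. With the uniform prior, the duality gaps of all the iterates then sum to at most $4\ln(|\mathcal M|/\delta)$.

The examples in Appendix A.2 show that Theorem 3 is sharp and that its hypotheses are needed.

**Proposition 1.** *For every $k\geq1$, there is a symmetric class of size $2^k$ whose minimax expected regret is at least $\frac k2\big(1-(1-1/k)^T\big)$. This tends to $\frac12\log_2|\mathcal M|>0.72\ln|\mathcal M|$. If Assumption 3 is dropped, or if the opponent's actions are hidden, the minimax regret relative to the value can be at least $(|\mathcal M|-1)/2$.*

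### 4.2 Computational complexity

A block of Algorithm 1 solves $HS$ matrix games of size $A\times A$ and computes $O(SA^2)$ projections on simple convex sets. There are at most $T/H+SA^2\iota+1$ blocks, so the running time is polynomial. Algorithm 2 maintains a weight for each model and solves the mixture game in each episode. We claim no computational efficiency for it.

### 4.3 Proof of Theorem 1

Let $h_t$ be the index $h$ used at time $t$. The functions $Q_h$ and $V_h$ below are those of the block containing $t$. Put
$$v_t=\operatorname{val}Q_{h_t}(s_t),\qquad q_t=\langle\theta^*(z_t),(1,V_{h_t-1})\rangle .$$
Let $\mathcal K$ be the set of times $t$ such that $z_t$ was known at the start of the block. We split the regret into four sums:
$$
\begin{aligned}
\operatorname{Reg}(T)={}&\sum_{t}\big(V_{h_t-1}(s_{t+1})-v_t\big)&&\textbf{(s1)}\\
&+\sum_{t\notin\mathcal K}\big(Q_{h_t}(z_t)-q_t\big)&&\textbf{(s2)}\\
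&+\sum_{t\in\mathcal K}\big(Q_{h_t}(z_t)-q_t\big)&&\textbf{(s3)}\\
&+\sum_t\Big(\big(v_t-Q_{h_t}(z_t)\big)+\big(q_t-R_t-V_{h_t-1}(s_{t+1})\big)\Big).&&\textbf{(s4)}
\end{aligned}
$$
Because of the clipping, we always have $|V_h|\le2D$ and $\|g_t\|\le3D\sqrt S$. The quantities $|Q_h|$, $|v_t|$ and $|q_t|$ are at most $3D$.

Let $\mathcal E$ be the event that, whenever a representative $z$ reaches a checkpoint $n$, the average of its samples is within distance $\beta_n$ of $\theta^*(z)$.

**Lemma 3.** *The event $\mathcal E$ has probability at least $1-1/T$.*

The proof is in Appendix A.1. Since $\theta^*(z)\in\Theta_z$, projecting on $\Theta_z$ does not increase the distance to $\theta^*(z)$. So on $\mathcal E$ we have $\theta^*(z)\in K(z)$ for every known representative, at all times.

Each representative has at most $\log_2(2T)\le\iota$ checkpoints. There are therefore at most $SA^2\iota$ checkpoints in total.

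#### 4.3.1 Analysis of the term (s1)

This is where symmetry replaces optimism. Wherever the gradient steps move the model, the lower clipping has no effect.

**Lemma 4.** *On $\mathcal E$, in every block, $V_h(s)\le\operatorname{val}Q_h(s)$ for all $h\geq1$ and all $s$.*

On $\mathcal E$, each term of (s1) is thus at most $V_{h_t-1}(s_{t+1})-V_{h_t}(s_t)$. These differences telescope to at most $4D$ per block. A block ends after $H$ steps, at a checkpoint, or at time $T$. Hence
$$\textbf{(s1)}\le4D\,(T/H+SA^2\iota+1).$$

#### 4.3.2 Analysis of the term (s2)

Blocks end at checkpoints, so each representative has at most $n_0\le5D^2S\iota$ visits outside $\mathcal K$. Each term is at most $6D$. Hence
$$\textbf{(s2)}\le30D^3S^2A^2\iota .$$

#### 4.3.3 Analysis of the term (s3)

Fix a representative $z$ and a checkpoint $n$ that it reaches. Consider the *stage* that runs from this checkpoint to the next checkpoint of $z$, or to time $T$. The stage consists of whole blocks and contains at most $n$ visits to $z$.

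In the $k$-th block of the stage, let $x_k$ be the value of $\theta(z)$, $m_k$ the number of visits to $z$, and $G_k$ the sum of their gradients. Since $y\mapsto\bar y$ is an isometric involution, each of these visits satisfies
$$Q_{h_t}(z_t)-q_t=\langle x_k-\theta^*(z),g_t\rangle .$$
We have $m_k\le H$ and $\sum_km_k\le n$, so $\sum_k\|G_k\|^2\le9D^2SHn$. On $\mathcal E$ we also have $\theta^*(z)\in K(z)$ and $\|x_1-\theta^*(z)\|\le\beta_n$. By Lemma 2, the visits to $z$ in this stage contribute
$$\sum_k\langle x_k-\theta^*(z),G_k\rangle\le\frac{\beta_n^2}{2\eta_n}+\frac{\eta_n}2\,9D^2SHn=3D\sqrt{SH\iota}.$$
This does not depend on $n$: the radius $n^{-1/2}$ of the confidence set cancels the $\sqrt n$ regret of gradient descent. Summing over at most $SA^2\iota$ stages gives
$$\textbf{(s3)}\le3DS^{3/2}A^2\iota^{3/2}\sqrt H .$$

#### 4.3.4 Analysis of the term (s4) and conclusion

Given the past and $b_t$, the action $a_t$ follows a maximin strategy of $Q_{h_t}(s_t,\cdot,\cdot)$. So $v_t-Q_{h_t}(z_t)$ has nonpositive conditional mean. Given the past and $z_t$, the second difference in (s4) has mean zero. Thus $\mathbb E[\textbf{(s4)}]\le0$.

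The sum of (s1), (s2) and (s3) never exceeds $11DT$. By Lemma 3, the complement of $\mathcal E$ contributes at most $11D$ to its expectation. Adding the bounds obtained on $\mathcal E$, and using $15\le2\iota$, proves Theorem 1. ∎

### 4.4 Proof of Theorem 2

The games have two modes, which are mirror images of each other. The mode that favors the learner depends on an unknown parameter through a rapidly oscillating function. The opponent uses just enough of its knowledge to keep the current mode unfavorable on average. The learner must then either accept a small loss in every round or pay for many changes of mode.

#### 4.4.1 The two games

Set
$$\Lambda=\left(\frac{L^4T}{16(n+1)^2}\right)^{1/5},\qquad w=\frac{\Lambda(n+1)}T,\qquad\Delta=\frac{\Lambda w}L .$$
The hypothesis on $T$ says that $\Lambda\ge4L^2$. It follows that
$$4w\le\Delta/L,\qquad T\Delta^3=Lw/16,\qquad\Delta\le1/8.\tag{2}$$
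For the last relation, note that the first two give $\Delta^2\le1/(64T)$.

The two games are indexed by $g\in\{-\Delta,\Delta\}$. A state is a triple $(\sigma,k,\varepsilon)$ with a *mode* $\sigma=\pm1$, a *level* $k\in\{0,\dots,n\}$ and a *sign* $\varepsilon=\pm1$. Its mirror image is $(-\sigma,k,-\varepsilon)$. The initial state is $(1,n,1)$. The actions are $+1$, $-1$, and one action $\mathrm{jump}(x)$ for each state $x$.

- **No jump, level $k\ge1$.** Let $c$ be the learner's action if $\varepsilon=1$, and the opponent's action if $\varepsilon=-1$. The reward is $-\varepsilon\Delta2^{-k}$ and the next state is $(\sigma,k-1,\varepsilon c)$.
- **No jump, level $0$.** The reward is $\varepsilon X$, where $X\in\{-1,1\}$ is a fresh random variable with mean $g$. The next state is $(\sigma,n,\sigma)$.
- **One jump.** If only the learner plays $\mathrm{jump}(x)$, the reward is $-1$ and the next state is $x$. If only the opponent does, the reward is $1$ and the next state is $\bar x$.
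- **Two jumps.** The reward is $0$, and a fair coin selects which of the two destinations is used.

Both games are symmetric. By jumping repeatedly, the learner reaches any state in expected time at most $2$.

On $[-\Delta,\Delta]$, define
$$f_0(y)=y,\qquad f_k(y)=|f_{k-1}(y)|-\Delta2^{-k}.$$
Cut $[-\Delta,\Delta]$ into $2^k$ equal cells. By induction, $f_k$ maps each cell affinely onto $[-\Delta2^{-k},\Delta2^{-k}]$, with slopes alternating between $1$ and $-1$. In particular, the zeros of $f_n$ are the midpoints of its $L$ cells. For $\sigma=\pm1$, let
$$B_\sigma=\{y:\sigma f_n(y)\le-w\}\cup\{-\Delta,\Delta\}.$$

#### 4.4.2 The opponent

Draw $g$ uniformly. The opponent knows $g$ and makes private random draws. Let $m$ be the conditional mean of $g$ given the *extended history*, which consists of the play and the outcomes of these draws. The conditional probability of each value $g$ is $(1+m/g)/2$. Initially $m=0$.

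At the start of each step, in mode $\sigma$, the opponent checks whether $m\in B_\sigma$. If not, it *splits* $m$ as follows. Let $m^-<m<m^+$ be the nearest points of $B_\sigma$, and let $\lambda$ be the distribution on $\{m^-,m^+\}$ with mean $m$. The opponent draws $m'\in\{m^-,m^+\}$ with probability
$$\lambda(m')\,\frac{1+m'/g}{1+m/g}.$$
By Bayes' rule, $m'$ has law $\lambda$ given the extended history, and $m'$ is the new conditional mean.

If the split gives $m=\pm\Delta$, we say that *disclosure* occurs. From that step on, the opponent plays optimally in the game $g$ for the remaining time. Before disclosure it never jumps. At a state $(\sigma,k,-1)$ with $k\ge1$, it selects the next sign $\varepsilon'$ so as to minimize $\varepsilon'f_{k-1}(m)$. Elsewhere it plays $+1$.

Before disclosure, both players' actions are independent of $g$ given the extended history. So $m$ changes only at splits and when a variable $X$ is observed.

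Divide the play before disclosure into *rounds*. A round ends with a jump, or with a level-$0$ step without a jump. In the second case we call it *completed*. Rounds last at most $n+1$ steps, and splits occur only at their start. Let $C$ be the number of completed rounds and $J$ the number of jumps, both counted before disclosure and up to time $T$.

#### 4.4.3 Conclusion

**Lemma 5.** $\ \mathbb E[\operatorname{Reg}(T)]\ge w\,\mathbb E[C+J]+\mathbb E[J]/4-5$.

**Lemma 6.** *If $\mathbb E[J]\le\Lambda/96$, then with probability at least $1/8$ there is no disclosure up to time $T$.*

If $\mathbb E[J]>\Lambda/96$, Lemma 5 gives expected regret at least $\Lambda/384-5$. Otherwise Lemma 6 applies. Without disclosure we have $C+J\ge T/(n+1)-1$, so Lemma 5 gives expected regret at least $\Lambda/8-6$.

In both cases the regret averaged over $g$ is at least $\Lambda/384-6$, so this bound holds for one value of $g$. Since $384\cdot16^{1/5}<700$, Theorem 2 follows. ∎

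### 4.5 Proof of Theorem 3

Condition on the past and on $(\mu_t,\nu_t)$, and write $\mathbb E_t$ for the conditional expectation. Consider the two probability distributions
$$p(\tau)=P_{M^*}(\tau)\mu_t(\tau)\nu_t(\tau),\qquad q(\tau)=P_{\pi_t}(\tau)\mu_t(\tau)\nu_t(\tau).$$
The history $\tau_t$ has law $p$. By induction $\pi_t(M^*)>0$ almost surely, so $q>0$ wherever $p>0$. On that set $P_{M^*}/P_{\pi_t}=p/q$, because the strategies cancel.

Let $\alpha(\tau)=(1-u(\tau))/2\in[0,1]$ and $\rho_t=-U_{M^*}(\mu_t,\nu_t)$. A weighted harmonic mean is at most the corresponding arithmetic mean. Therefore
$$
\begin{aligned}
\mathbb E_t\left[\frac{\pi_t(M^*)}{\pi_{t+1}(M^*)}\right]
&=\sum_{\tau:\,p(\tau)>0}\left(\frac{1-\alpha(\tau)}{p(\tau)}+\frac{\alpha(\tau)}{q(\tau)}\right)^{-1}\\
&\le\sum_\tau\Big((1-\alpha(\tau))\,p(\tau)+\alpha(\tau)\,q(\tau)\Big)\\
&=1+\tfrac12U_{M^*}(\mu_t,\nu_t)-\tfrac12U_{\pi_t}(\mu_t,\nu_t)\\
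&\le1-\rho_t/2\ \le\ e^{-\rho_t/2}.
\end{aligned}
$$
Hence
$$Z_T=\frac{\pi_1(M^*)}{\pi_{T+1}(M^*)}\exp\Big(\tfrac12\sum_{t\le T}\rho_t\Big)$$
is a nonnegative supermartingale with $Z_0=1$. Since $\pi_{T+1}(M^*)\le1$, we have
$$\sum_{t\le T}\rho_t\le2\ln\frac{Z_T}{\pi_1(M^*)} .$$
The left side has expectation $\mathbb E[\operatorname{Reg}(T)]$, so Jensen's inequality gives the first claim. Ville's inequality, $\mathbb P(\sup_TZ_T\ge1/\delta)\le\delta$, gives the second. ∎

## 5 Proofs of main lemmas

### 5.1 Proof of Lemma 1

Fix a target state $x$. We first build a function $\varphi:\mathcal S\to[0,D]$ with $\varphi(x)=0$ and
$$\varphi(s)=\min_{\mu\in\Delta_{\mathcal A}}\max_b\sum_a\mu(a)\big(1+P\varphi(s,a,b)\big)\qquad\text{for }s\ne x.\tag{3}$$
Consider the $\gamma$-discounted game with transitions $P$ in which the learner pays $1$ per step until $x$ is reached. By Shapley's theorem [18], its value $\varphi_\gamma$ satisfies (3) with $\gamma P$ in place of $P$, and the opponent has an optimal stationary policy. Assumption 2, applied to this policy, gives $0\le\varphi_\gamma\le D$. Any limit point of $\varphi_\gamma$ as $\gamma\to1$ satisfies (3).

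Since $\varphi$ takes values in $[0,D]$, the hypothesis gives $P'\varphi\le P\varphi+1/2$. Also $\|W_h-W_{h-1}\|_\infty\le1$, because this holds for $h=1$ and the map $W_{h-1}\mapsto W_h$ is nonexpansive.

We show by induction on $h$ that $W_h(s)\ge W_h(x)-4\varphi(s)$ for all $s$. This is clear if $h=0$ or $s=x$. Otherwise, let $\mu$ attain the minimum in (3). Then
$$
\begin{aligned}
W_h(s)&\ge\min_b\sum_a\mu(a)\big(-1+W_{h-1}(x)-4P'\varphi(s,a,b)\big)\\
&\ge-1+\big(W_h(x)-1\big)-4\big(\varphi(s)-\tfrac12\big)=W_h(x)-4\varphi(s).
\end{aligned}
$$
As $x$ is arbitrary, $W_h(x)-W_h(s)\le4D$ for all $s$ and $x$.

Finally, $W_h(\bar s)=-W_h(s)$ by induction on $h$. Indeed, by symmetry of $\theta'$, the matrix defining $W_h(\bar s)$ is minus the transpose of the one defining $W_h(s)$. Applying the previous bound to the pair $s,\bar s$ gives $|W_h(s)|\le2D$. ∎

### 5.2 Proof of Lemma 4

Fix a block. Let $\theta'$ equal the algorithm's model on known triples and $\theta^*$ elsewhere. This model is symmetric.

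On $\mathcal E$, for each known representative $z$, both $\theta'(z)$ and $\theta^*(z)$ lie in $K(z)$. So $\|\theta'(z)-\theta^*(z)\|\le2\beta_{n_0}$. The transition laws therefore differ by at most $2\sqrt{S\iota/n_0}\le1/D$ in $\ell_1$ norm. By Lemma 1, the values $W_h$ of $\theta'$ lie in $[-2D,2D]$.

We prove $V_h\ge W_h$ by induction, starting from $V_0=W_0=0$. Suppose $V_{h-1}\ge W_{h-1}$. Then, for every $z$,
$$Q_h(z)\ge\langle\theta'(z),(1,W_{h-1})\rangle .$$
For known $z$ this follows from the induction hypothesis. For other $z$ it holds because the right side is at most $2D+1$. Hence $\operatorname{val}Q_h(s)\ge W_h(s)\ge-2D$, and so
$$V_h(s)=\min\{\operatorname{val}Q_h(s),2D\}\ge W_h(s).$$
This completes the induction and proves the lemma. ∎

### 5.3 Proof of Lemma 5

By Lemma 1 with $D=2$, the learner's expected total reward from disclosure onward is at most $4$.

Before disclosure, replace each reward by its conditional mean given the extended history and the current actions. This preserves expectations. Its only effect is to replace $\varepsilon X$ by $\varepsilon m$.

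Fix a round, and let $m$ be the conditional mean after the split at its start, if there is one. Define $F(\sigma,k,\varepsilon)=\varepsilon f_k(m)$, so that $|F|\le\Delta$. Consider a step without a jump, from a state $s$ of level $k\ge1$ to a state $s'$. Its reward plus $F(s')$ is

- at most $-\Delta2^{-k}+|f_{k-1}(m)|=F(s)$ if $\varepsilon=1$;
- equal to $\Delta2^{-k}-|f_{k-1}(m)|=F(s)$ if $\varepsilon=-1$, by the opponent's choice.

At level $0$ the reward equals $F(s)$. By telescoping, the total reward of the round is at most

- $\sigma f_n(m)\le-w$, if it is completed and starts at $(\sigma,n,\sigma)$;
- $\Delta$, if it is completed and starts elsewhere, which can happen only just after a jump;
- $2\Delta-1$, if it ends with a jump;
- $2\Delta$, if it is cut off at time $T$.

The sum over all rounds is thus at most $-wC-(1-3\Delta-w)J+2\Delta$. By (2), this is at most $-w(C+J)-J/4+1$. Adding the reward after disclosure proves the lemma. ∎

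### 5.4 Proof of Lemma 6

We measure the knowledge that the opponent has not yet used by a potential that depends on the mode. Let
$$I_\sigma=\{y:-2w\le\sigma f_n(y)\le-w\}\subset B_\sigma .$$
By (2), $I_\sigma$ consists of one interval of length $w$ next to each zero $y_0$ of $f_n$. One of $I_1$ and $I_{-1}$ contains $[y_0-2w,y_0-w]$, and the other contains $[y_0+w,y_0+2w]$. Their roles alternate from one zero to the next. Define
$$\Phi_\sigma(m)=\int_{I_\sigma}\frac{(\Delta-\max(m,y))(\Delta+\min(m,y))}{2\Delta}\,dy .$$
This function is continuously differentiable and vanishes at $\pm\Delta$. It satisfies $\Phi_\sigma''=-\mathbf 1_{I_\sigma}$ outside a finite set.

**Size of the potential.** The integrand is at most $\Delta/2$, so $\Phi_\sigma\le Lw\Delta/2$.

At $m=0$ the integrand is $(\Delta-|y|)/2$. Every zero $y_0$ satisfies $\Delta-|y_0|\ge\Delta/L\ge4w$, so the integrand is at least $(\Delta-|y_0|)/4$ on the interval next to $y_0$. The numbers $\Delta-|y_0|$ sum to at least $L\Delta/2$. Hence $\Phi_\sigma(0)\ge Lw\Delta/8$.

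We now follow $\Phi_\sigma(m)$ along the play, and freeze it at $0$ upon disclosure. It changes in three ways.

**Splits.** The interval $(m^-,m^+)$ does not meet $I_\sigma$, so $\Phi_\sigma$ is affine on $[m^-,m^+]$. A split does not change the expected potential.

**Observations.** After $X$ is observed, the conditional mean becomes $m'=(m+X\Delta^2)/(1+Xm)$. Conditionally, $m'$ has mean $m$ and variance
$$\frac{(\Delta^2-m^2)^2}{1-m^2}\le\Delta^4 .$$
Since $\Phi_\sigma''\ge-1$, the expected potential drops by at most $\Delta^4/2$.

**Jumps.** A jump leaves $m$ unchanged but may change the mode. Define $\Psi$ by $\Psi(-\Delta)=\Psi'(-\Delta)=0$ and $\Psi''=\mathbf 1_{I_1}-\mathbf 1_{I_{-1}}$. Around each zero of $f_n$, the graph of $\Psi'$ is a trapezoid of area $3w^2$. These trapezoids have alternating signs, and $\Psi'$ vanishes elsewhere. So $\Psi$ takes its values in an interval of length $3w^2$.

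The function $\Phi_{-1}-\Phi_1$ equals $\Psi$ minus its chord over $[-\Delta,\Delta]$. The chord takes its values in the same interval. A jump therefore changes the potential by at most $3w^2$.

**Conclusion.** By (2) and the hypothesis $\mathbb E[J]\le\Lambda/96=L\Delta/(96w)$, the expected potential after step $T$ is at least
$$\frac{Lw\Delta}8-\frac{T\Delta^4}2-3w^2\,\mathbb E[J]\ \ge\ Lw\Delta\Big(\frac18-\frac1{32}-\frac1{32}\Big)=\frac{Lw\Delta}{16}.$$
The potential is $0$ after disclosure and at most $Lw\Delta/2$ otherwise. So the probability of no disclosure is at least $1/8$. ∎

## 6 Conclusion

In symmetric games, worst-case expected regret can be far below $\sqrt T$. With resets, the optimal guarantee for a class of size $|\mathcal M|$ is of order $\log|\mathcal M|$, uniformly in time. Without resets and with finite diameter, the optimal exponent among polynomial bounds is $1/3$.

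Some questions remain. Our lower bound with exponent $1/3$ uses $O(\log T)$ states. For games of a fixed size we only locate the exponent between $1/5$ and $1/3$. We do not claim that the dependence on $D$, $S$ and $A$ in Corollary 1 is optimal. We also do not know whether a model-free algorithm can attain the same rate.

## A Appendix

### A.1 Proof of Lemma 3

We use Pinelis' inequality [17, Theorem 3.5]. If $X_1,\dots,X_n$ are martingale differences in a Euclidean space with $\|X_i\|\le c$, then
$$\mathbb P\Big(\Big\|\sum_{i\le n}X_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2nc^2}\Big).$$

Fix a representative $z$. Let $X_i=Y_t-\theta^*(z)$ if the $i$-th visit to $z$ occurs at a time $t\le T$, and let $X_i=0$ if there is no such visit. By Assumption 1, these are martingale differences. They satisfy $\|X_i\|^2\le4+2=6$.

With $x=\sqrt{n\iota}$, the condition defining $\mathcal E$ fails for a given pair $(z,n)$ with probability at most $2e^{-\iota/12}=1/(SA^2T^2)$. A union bound over at most $SA^2T$ pairs concludes. ∎

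### A.2 Proof of Proposition 1

Let $\mathcal M=\{0,1\}^k$. Chance announces a uniform index $i\in\{1,\dots,k\}$, and the players simultaneously name bits $a$ and $b$. The payoff is $\mathbf 1\{a=M_i\}-\mathbf 1\{b=M_i\}$, so the class is symmetric.

Draw $M^*$ uniformly and let the opponent always name $M^*_i$. The learner never gains. Whenever an index appears for the first time, its bit is uniform given the past, and the learner loses $1/2$ in expectation. The expected number of distinct indices in $T$ episodes is $k(1-(1-1/k)^T)$. This proves the first claim.

For the other claims, let $\mathcal M$ be the action set itself, draw $M^*$ uniformly, and take $T\ge|\mathcal M|$.

- Without symmetry, use the payoff $\mathbf 1\{a=M\}$, whose value is $1$.
- With hidden actions, use the symmetric payoff $\mathbf 1\{a=M\}-\mathbf 1\{b=M\}$, and let the opponent play $M^*$.

In both cases an episode only tells the learner whether $a=M^*$. Each wrong guess adds $1$ to the regret, and no episode reduces it. Any search makes at least $(|\mathcal M|-1)/2$ wrong guesses in expectation. ∎
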